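\documentclass[10pt,journal,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Coordination Failure in Network Security Games:\\
Sharp Bounds in the Mean Field Epidemic Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When protection against an epidemic risk is imperfect, a network can be trapped in an equilibrium where nobody buys it, although a better equilibrium exists. Lelarge traced this coordination problem to the alignment of incentives and associated it with a very high price of anarchy. We determine how costly it can be in his mean field model, with losses at full adoption defined by continuity.

Suppose that protection lowers the contagion probability from $q^+$ to $q$, where $0<q<q^+$. We show that a better equilibrium divides the cost of a previously unprotected agent by at most an explicit factor depending only on $q$ and $q^+$. The bound holds for all degree and loss distributions, and a regular network attains it whenever $1/q$ is an integer. For mixed Poisson degrees, the exact factor is less than $3$ when $q^+\geq 2q$ and tends to $e$ as $q^+/q$ grows.

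If there are several equilibria, and either losses are identical or one equilibrium has no investment, the price of anarchy is also bounded in terms of $q$ and $q^+$. We find its exact worst case when $q^+\geq 7q$ and $1/q$ is an integer, and for mixed Poisson degrees when $q^+\geq 5q$. No such bound holds for games with a unique equilibrium.
\end{abstract}

\section{Introduction}

A security product that blocks most attacks is of little use to someone who is attacked from every side. The same product becomes worth its price once enough other users have adopted it. A population can therefore have one equilibrium with no protection and another with widespread protection. Kunreuther and Heal identified this phenomenon for interdependent security \cite{kh} and for imperfect vaccines \cite{hk}, and Leduc and Momot studied it for agents who know their degree \cite{lm}. We ask how much is lost in the bad equilibrium.

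Our starting point is the work of Lelarge \cite{lel} on the epidemic risks model of \cite{sig,lmf}. He gives conditions under which the incentive to invest grows with the number of investors, and shows that this alignment can create a critical mass. He concludes that alignment typically leads to a very high price of anarchy, but does not quantify this conclusion. The closest quantitative result that we know is due to Lelarge and Bolot \cite[Propositions 2 and 3]{lmf}. They express the price of anarchy on Erd\H{o}s--R\'enyi graphs in two extreme cases: protection either removes contagion ($q=0$) or does not affect it ($q=q^+$). In other contagion games, bounds on the price of anarchy grow with the number of agents \cite{acy} or with the average degree \cite{la}. We are not aware of a bound that is uniform over networks in the regime $0<q<q^+$, which is the weak protection regime of \cite{lel}.

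We work in this regime, with losses at full adoption defined by continuity (see Remark \ref{rem:conv}). Put $r=q^+/q$. Our first result (Theorem \ref{th:coord}) compares two equilibria. An agent who is unprotected in the worse one pays there at most $K(q,r)$ times her cost in the better one. The constant is explicit, and it is attained when $1/q$ is an integer. For mixed Poisson degrees, which include power laws, the exact constant is $K(0,r)$, where
\[
K(0,2)\approx 2.99,\qquad K(0,5)\approx 2.727,\qquad \lim_{r\to\infty}K(0,r)=e.
\]
On such networks and with good protection, about $1/e$ of the cost of the no-investment trap thus remains in every equilibrium. This is a counterpart for coordination of the $1/e$ rule of Gordon and Loeb \cite{gl}. Theorem \ref{th:und} gives the corresponding constant for the size-biased recursion used in \cite{lmf} for undirected graphs.

Our second result (Theorem \ref{th:poa}) compares equilibria with the social optimum. Suppose that there are several equilibria, and that either losses are identical or one equilibrium has no investment. Then the price of anarchy is bounded in terms of $q$ and $r$. We obtain the exact worst case for $r\geq7$ when $1/q$ is an integer, and for $r\geq5$ when degrees are mixed Poisson. By contrast, the price of anarchy of games with a unique equilibrium is unbounded for every $q$ and $r$ (Proposition \ref{prop:free}). For a fixed technology and identical losses, an arbitrarily high price of anarchy therefore requires the \emph{absence} of a coordination problem.

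The analysis of \cite{lel} assumes a single-peaked demand curve. We cannot make this assumption: if $q<(1-p)q^+$, where $p$ is the probability of direct loss, suitable degree distributions produce arbitrarily many equilibria (Theorem \ref{th:many}). Instead we compare an arbitrary degree distribution with one that has a single non-zero degree. Comparisons of this kind are classical in the theory of Tchebycheff systems \cite{ks}. The point here is that the comparison can be made to preserve the alignment of incentives.

Section \ref{sec:model} presents the game and the extremal example, and Section \ref{sec:red} the comparison. Section \ref{sec:coord} treats pairs of equilibria, Section \ref{sec:poa} the price of anarchy, and Section \ref{sec:many} the number of equilibria.

\section{The security game and a critical network}\label{sec:model}

\subsection{Epidemic risks and equilibria}

Throughout the paper, $0<q<q^+\leq1$, $r=q^+/q$ and $0<p<1$. An unprotected agent suffers a direct loss with probability $p$, and each infected neighbor contaminates her with probability $q^+$. For a protected agent these probabilities are $0$ and $q$. The degree $D$ has generating function $\Psi$ and $0<\E[D]<\infty$. It is \emph{mixed Poisson} if it is Poisson with a random mean.

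For $0\leq y\leq 1/q$ let $a_d(y)=1-(1-qy)^d$, and define
\[
A(y)=\E[a_D(y)]=1-\Psi(1-qy),\qquad B(y)=p+(1-p)A(ry),\qquad H=B-A.
\]
If neighbors are infected with probability $y\in[0,1]$, then $A(y)$ and $B(y)$ are the probabilities of loss with and without protection. Both functions are increasing and concave, and $H>0$. When a fraction $\gamma<1$ of the agents invests, the infection probability $y(\gamma)$ is the unique solution in $[0,1]$ of
\begin{equation}\label{eq:fp}
y=\gamma A(y)+(1-\gamma)B(y),
\end{equation}
and it is non-increasing in $\gamma$ \cite[Proposition 2]{lel}. We take (\ref{eq:fp}) as the definition of the model and set $y(1)=\lim_{\gamma\uparrow1}y(\gamma)$.

The map $\gamma\mapsto y(\gamma)$ is continuous by uniqueness. It is strictly decreasing because (\ref{eq:fp}) determines $\gamma$ from $y$. By (\ref{eq:fp}) and concavity,
\begin{equation}\label{eq:feas}
A(y)\leq y\ \text{ for all } y\in[y(1),1],\qquad y(\gamma)\leq B(y(\gamma))\ \text{ for all }\gamma.
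\end{equation}
The network externalities function of \cite{lel} is $h(\gamma)=H(y(\gamma))$.

There is a continuum of risk-neutral agents. Their loss sizes $\ell\geq0$ have an arbitrary distribution with finite mean, and protection has price $c>0$. As in \cite{lel}, decisions may depend on $\ell$ but not on the position in the graph. An agent pays $c+\ell A(y(\gamma))$ if she invests and $\ell B(y(\gamma))$ otherwise. In an \emph{equilibrium}, every agent chooses an option of least cost. The \emph{social cost} is the average cost. Following \cite{lmf}, the \emph{price of anarchy} is the largest social cost of an equilibrium divided by the infimum of the social cost over all sets of investors.

We say that there is a \emph{coordination problem} if there are two equilibria with fractions $\gamma_1>\gamma_2$. We write $y_i=y(\gamma_i)$, and $A_i,B_i,H_i$ for the values of $A,B,H$ at $y_i$. Some agent invests in the first equilibrium but not in the second, and for her $\ell H_1\geq c\geq\ell H_2$. Hence
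\begin{equation}\label{eq:align}
y_1<y_2\quad\text{and}\quad H_1\geq H_2.
\end{equation}
This is the only form of alignment that we use.

\begin{remark}\label{rem:conv}
The convention for $y(1)$ matters only if $q\E[D]>1$. In that case $y=0$ also solves (\ref{eq:fp}) at $\gamma=1$, and this is the value taken in \cite[Section 4.3]{lmf}. No bound uniform in $D$ holds with that value: for identical losses, Poisson degrees of large mean and $c=\ell h(0)$, full adoption would be an equilibrium of vanishing cost. However, any positive fraction of unprotected agents raises the infection probability above our $y(1)>0$. If arbitrarily small losses occur, as in Hypothesis 1 of \cite{lel}, then $\gamma=1$ is never an equilibrium and the convention affects only the social optimum.
\end{remark}

\subsection{Three constants}

Let $\phi_q(y)=1-(1-qy)^{1/q}$ and $\phi_0(y)=1-e^{-y}$. We usually omit the index. The ratio $\phi(y)/y$ decreases strictly from $1$, so
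\[
\rho(y)=\frac{y}{y-\phi(y)}
\]
is decreasing. Let $\eta_K,\eta_M,\eta_P$ be the roots in $(0,1]$ of
\begin{equation}\label{eq:roots}
\frac{y}{\phi(y)}=1+\frac1{\phi(y)}-\frac1{\phi(ry)},\qquad r(1-y)=1-\phi(y),\qquad y=\phi(ry),
\end{equation}
respectively. In the first equation, the left side increases strictly from $1$. The right side is non-increasing from $+\infty$ (Lemma \ref{lem:Q} below) and is at most the left side at $y=1$. So the root exists and is unique. The other two roots exist and are unique because $\phi$ is strictly concave, $\phi'\leq\phi'(0)=1<r$ and $\phi\leq 1$. We set
\[
K(q,r)=\rho(\eta_K),\qquad M(q,r)=\rho(\eta_M),\qquad P(q,r)=\rho(\eta_P).
\]

These constants are continuous at $q=0$, where all three tend to $\rho(1)=e$ as $r\to\infty$. The constant $K$ is decreasing in $r$. For fixed $q$ and $r\downarrow1$, the expansion $\phi(y)=y-(1-q)y^2/2+O(y^3)$ gives $\eta_K^2\sim\eta_M^2\sim2(r-1)/(1-q)$, so that
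\begin{equation}\label{eq:asym}
K(q,r)\sim M(q,r)\sim\sqrt{\frac{2}{(1-q)(r-1)}}.
\end{equation}

\subsection{A critical network}\label{sec:crit}

If $1/q$ is an integer and $D\equiv1/q$, then $A=\phi_q$. If $q$ is arbitrary and $D$ is Poisson with mean $1/q$, then $A=\phi_0$. We call these two networks \emph{critical}, since full adoption puts them exactly at the epidemic threshold. In both, $y(1)=0$.

\begin{proposition}\label{prop:ex}
On a critical network with $\ell\equiv1$, there are $p$ and $c$ for which $\gamma=0$ and $\gamma=1$ are equilibria whose costs have ratio $\rho(\eta_K)$.
\end{proposition}
\begin{proof}
Let $\eta=\eta_K$ and $c=p=\eta-\phi(\eta)$. The first equation in (\ref{eq:roots}) says that $(1-p)\phi(r\eta)=\phi(\eta)$. Hence $B(\eta)=\eta$, so $y(0)=\eta$. Moreover $H(\eta)=H(0)=c$. Both states are therefore equilibria, with costs $\eta$ and $\eta-\phi(\eta)$.
\end{proof}

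\section{Reduction to a single degree}\label{sec:red}

We use two operations on degree distributions. The first is \emph{thinning}: for $0<\tau\leq1$, the function $A(\tau\,\cdot)$ corresponds to the degree $\mathrm{Bin}(D,\tau)$.

For the second, fix $0<y_0<y_2\leq1$. Keep $D$ with probability $(1-qy_0)^D$ and replace it by $0$ otherwise. The resulting function $\tilde A(y)=\E[(1-qy_0)^Da_D(y)]$ satisfies
\begin{equation}\label{eq:tilde}
\tilde A\leq A,\qquad \Delta:=A_2-A_0\leq\tilde A(y_2),\qquad \tilde A'(0)\leq A'(y_0)\leq\mu:=A_0/y_0.
\end{equation}
The new degree has mean at most $\mu/q$, so Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\Delta\leq1-(1-\phi(y_2))^{\mu}.
\end{equation}

The next lemma is our main tool. The degree $d$ that it provides need not be an integer.

\begin{lemma}\label{lem:fit}
Let $0<y_0<y_2\leq1$. There are $m\in(0,1]$ and $d\geq1$ such that $\hat A=m\,a_d$ agrees with $A$ at $y_0$ and $y_2$, and:
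\begin{itemize}
\item[(i)] $A(ry_2)\geq\hat A(ry_2)$;
\item[(ii)] $A'(0)\geq\hat A'(0)$, $A'(y_0)\leq\hat A'(y_0)$ and $A'(ry_2)\geq\hat A'(ry_2)$;
\item[(iii)] if $y_0\leq y_1<y_2$ and $H_1\geq H_2$, then
\[
(1-p)\big(a_d(ry_2)-a_d(ry_1)\big)\leq a_d(y_2)-a_d(y_1).
\]
\end{itemize}
\end{lemma}
\begin{proof}
The ratio $a_d(y_2)/a_d(y_0)$ equals $y_2/y_0$ at $d=1$ and tends to $1$ as $d\to\infty$. Since $1<A_2/A_0\leq y_2/y_0$, it equals $A_2/A_0$ for some $d\geq1$. Put $m=A_0/a_d(y_0)$. On $[0,1/q)$, the function
\[
f(y)=\frac{A'(y)}{\hat A'(y)}=\frac{\E[D(1-qy)^{D-d}]}{md}
\]
is convex in the variable $-\log(1-qy)$. Its average with respect to $d\hat A$ is $1$ on both $[0,y_0]$ and $[y_0,y_2]$. Hence $f=1$ at some $\xi_0\in(0,y_0)$ and some $\xi_1\in(y_0,y_2)$. By convexity, $f\geq1$ on $[0,\xi_0]$ and $f\leq1$ on $[\xi_0,\xi_1]$, while $f$ is at least $1$ and non-decreasing after $\xi_1$. This gives (ii). It also shows that $A\geq\hat A$ on $[y_2,1/q]$, which gives (i) and $m=\hat A(1/q)\leq1$.

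For (iii), let $\bar f$ be the average of $f$ on $[y_1,y_2]$. We have $\bar f\geq1$, because either $f\geq1$ on $[y_1,y_2]$ or $f\leq1$ on $[y_0,y_1]$. So there is $\xi\in[\xi_1,y_2]$ such that $f\leq\bar f$ on $[y_0,\xi]$ and $f\geq\bar f$ after $\xi$. The function $T(y)=\int_{y_1}^y(f-\bar f)\,d\hat A$ vanishes at $y_1$ and $y_2$. It is therefore non-positive on $[y_1,y_2]$, and it is non-decreasing after $y_2$. Thus $T(ry_2)\geq T(ry_1)$, and
\[
(1-p)\bar f\,\big(\hat A(ry_2)-\hat A(ry_1)\big)\leq B_2-B_1\leq A_2-A_1=\bar f\,\big(\hat A(y_2)-\hat A(y_1)\big).
\]
Dividing by $m\bar f$ gives (iii).
\end{proof}

With $m$ and $d$ as in the lemma, put
\[
G=(1-qy_0)^d,\qquad z=\frac{y_2-y_0}{1-qy_0}\in(0,y_2],\qquad X=(1-p)(1-q^+y_2)^d.
\]
Then $\Delta=mG\,a_d(z)$. By (i) and $m\leq1$ we have $B_2\geq m(1-X)$, so
\begin{equation}\label{eq:basic}
\frac{B_2}{\Delta}\geq\frac{1-X}{G\,a_d(z)}.
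\end{equation}
Since $q\leq q^+$, we also have
\begin{equation}\label{eq:z}
1-q^+y_2\leq(1-q^+y_0)(1-q^+z).
\end{equation}

Suppose now that $H_0\geq H_2$, and write $X_0=(1-p)(1-q^+y_0)^d$. Part (iii) with $y_1=y_0$ gives $X_0-X\leq G\,a_d(z)$, and (\ref{eq:z}) gives $X\leq(1-a_d(rz))X_0$. Together they yield $X\leq G\,a_d(z)\,(1/a_d(rz)-1)$. Hence, in this case,
\begin{equation}\label{eq:star}
\frac{B_2}{\Delta}\geq1+\frac1{G\,a_d(z)}-\frac1{a_d(rz)}\geq Q_d(z),\qquad\text{where } Q_d(y)=1+\frac1{a_d(y)}-\frac1{a_d(ry)}.
\end{equation}

\begin{lemma}\label{lem:Q}
The function $Q_d(y)$ is non-increasing in $d\geq1$ and in $y\in(0,1]$.
\end{lemma}
\begin{proof}
By continuity we may assume $q^+y<1$. Write $x=qy=1-e^{-2\omega}$. Differentiation gives
\[
-\frac{\partial}{\partial d}\frac1{a_d(y)}=\frac{\omega}{2\sinh^2(d\omega)},\qquad
-y\frac{\partial}{\partial y}\frac1{a_d(y)}=\frac dx\left(\frac{\sinh\omega}{\sinh d\omega}\right)^2.
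\]
Both right sides are decreasing in $x$. The same formulas hold for $1/a_d(ry)$ with the larger value $x=q^+y$. So both partial derivatives of $Q$ are non-positive.
\end{proof}

\section{The cost of a coordination failure}\label{sec:coord}

\subsection{The critical network is the worst case}

\begin{theorem}\label{th:coord}
Let $\gamma_1>\gamma_2$ be two equilibria, for any $p$, $c$ and any distributions of degrees and losses. Every agent who does not invest at $\gamma_2$ pays there at most $K(q,r)$ times her cost at $\gamma_1$. If $\gamma_2=0$ or if losses are identical, the same bound holds for the social cost. The constant is attained whenever $1/q$ is an integer.

For mixed Poisson degrees these bounds hold with $K(0,r)$, and this constant is attained for every $q$.
\end{theorem}

\begin{remark}
The case $\gamma_2=0$ is the critical mass situation of \cite[Theorem 4]{lel}. There the bound applies to every agent.
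\end{remark}

The theorem rests on the first inequality below. The second will be used in Section \ref{sec:poa}.

\begin{proposition}\label{prop:key}
Let $0\leq y_0\leq y_1<y_2\leq1$. Assume that $A(y)\leq y$ on $[y_0,1]$, that $y_2\leq B_2$ and that $H_1\geq H_2$. Then
\[
H_2+A_1\geq\frac{B_2}{K(q,r)}\qquad\text{and}\qquad H_2+A_0\geq\frac{B_2}{M(q,r)}.
\]
\end{proposition}
\begin{proof}
A small increase of $p$ preserves the assumptions and makes $H_1>H_2$. We can then replace $y_0$ and $y_1$ by nearby positive values. By continuity, it is enough to treat $y_0>0$.

For the first inequality take $y_0=y_1$ and $\eta=\eta_K$. For the second take $\eta=\eta_M$. Since $H_2+A_0=B_2-\Delta$, in both cases we must prove that
\begin{equation}\label{eq:goal}
B_2/\Delta\geq\eta/\phi(\eta).
\end{equation}
If $y_2\geq\eta$, then (\ref{eq:jensen}) with $\mu\leq1$ gives $B_2/\Delta\geq y_2/\phi(y_2)\geq\eta/\phi(\eta)$.

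Assume now that $y_2<\eta$. The assumptions imply
\begin{equation}\label{eq:scale}
B_2\geq A_0\,y_2/y_0.
\end{equation}
Thin the degree by $\tau=y_2/\eta$ and replace each $y_i$ by $y_i/\tau$. This leaves all the values $A_i,B_i$ unchanged and preserves (\ref{eq:scale}). From now on we use only (\ref{eq:scale}) and $H_1\geq H_2$, so we may assume that $y_2=\eta$. Apply Lemma \ref{lem:fit}.

Suppose first that $d\geq1/q$. By (\ref{eq:scale}) and concavity, $B_2\geq\eta\,m\,a_d'(y_0)\geq\eta\,m\,dq\,G$. As $a_d$ is concave in $d$ and vanishes at $d=0$, we have $a_d(z)\leq a_d(\eta)\leq dq\,\phi(\eta)$. Thus $\Delta\leq mG\,dq\,\phi(\eta)$, and (\ref{eq:goal}) follows.

Suppose next that $d\leq1/q$. For the first inequality, (\ref{eq:star}), Lemma \ref{lem:Q} and (\ref{eq:roots}) give
\[
B_2/\Delta\geq Q_d(z)\geq Q_{1/q}(\eta)=\eta/\phi(\eta).
\]
For the second, Lemma \ref{lem:fit}(iii) and the mean value theorem provide $\xi\in(y_1,\eta)$ such that
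\[
(1-p)\,r\,(1-q^+\xi)^{d-1}\leq(1-q\xi)^{d-1}.
\]
The ratio $(1-q^+y)/(1-qy)$ is decreasing and at most $1$, so $X\leq(1-a_d(\eta))/r$. Using (\ref{eq:basic}) and $G\,a_d(z)\leq a_d(\eta)\leq\phi(\eta)$, we get
\[
\frac{B_2}{\Delta}\geq\frac1r+\frac{1-1/r}{a_d(\eta)}\geq\frac1r+\frac{1-1/r}{\phi(\eta)}=\frac{\eta}{\phi(\eta)},
\]
where the equality is the definition of $\eta_M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:coord}]
By (\ref{eq:feas}) and (\ref{eq:align}), Proposition \ref{prop:key} applies with $y_0=y_1$. An agent who does not invest at $\gamma_2$ pays $\ell B_2$ there, and $\ell H_2\leq c$. At $\gamma_1$ she pays
\[
\min(c,\ell H_1)+\ell A_1\geq\ell(H_2+A_1)\geq\ell B_2/K(q,r).
\]
If $\gamma_2=0$, this covers every agent. If losses are identical, all agents have the same equilibrium cost, and some do not invest at $\gamma_2<1$.

If $D$ is Poisson with random mean $W$, then $A(y)=\E[1-e^{-qWy}]$. The game is unchanged when $(q,q^+,W)$ is replaced by $(q/j,q^+/j,jW)$. Letting $j\to\infty$ gives the bound $K(0,r)$. Proposition \ref{prop:ex} shows that the constants are attained.
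\end{proof}

\subsection{Undirected graphs}

In an undirected random graph, the degree of a neighbor is size-biased. The model of \cite[Section 3]{lmf} therefore keeps the loss probabilities $A$ and $B$, but replaces them in (\ref{eq:fp}) by
\[
A^*(y)=1-\frac{A'(y)}{A'(0)},\qquad B^*(y)=1-(1-p)\frac{A'(ry)}{A'(0)}.
\]
The two models coincide for Poisson degrees. In this subsection only, we use the size-biased model, again with $y(1)$ defined by continuity. Put $n=1+1/q$ and
\[
L(z)=\frac{1-(1-z)(1-q^+z)}{a_n(z)},\qquad \kappa=\min_{0<z\leq1}\max\{L(z),Q_n(z)\}>1.
\]

\begin{theorem}\label{th:und}
In the size-biased model, the bounds of Theorem \ref{th:coord} hold for every degree distribution with $\kappa/(\kappa-1)$ in place of $K(q,r)$. If $1/q$ is an integer, this constant cannot be lowered, even for $D\equiv n$.
\end{theorem}
\begin{proof}
Relation (\ref{eq:align}) still holds, and (\ref{eq:feas}) holds for $A^*$ and $B^*$. As before, we may assume $y_1>0$, and it suffices to show that $B_2/\Delta\geq\kappa$ with $y_0=y_1$. We have
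\[
A'(y_1)\geq(1-y_1)A'(0),\qquad(1-p)A'(ry_2)\leq(1-y_2)A'(0).
\]
By Lemma \ref{lem:fit}(ii), these inequalities imply
\begin{equation}\label{eq:und}
(1-qy_1)^{d-1}\geq1-y_1,\qquad(1-p)(1-q^+y_2)^{d-1}\leq\frac{1-y_2}{1-y_1}(1-qy_1)^{d-1}.
\end{equation}
Since $(1-y_2)/(1-y_1)\leq1-z$, the second inequality and (\ref{eq:z}) give $X\leq(1-z)(1-q^+z)$.

We claim that $G\,a_d(z)\leq a_n(z)$. This is clear if $d\leq n$. If $d>n$, the first inequality in (\ref{eq:und}) reads $a_{d-1}(y_1)\leq y_1$, so $a_{d-1}'(y_1)\leq1$ by concavity. Hence $G\leq(n-1)/(d-1)\leq n/d$, and the claim follows from $a_d\leq(d/n)a_n$.

Now (\ref{eq:basic}) gives $B_2/\Delta\geq L(z)$. Also (\ref{eq:star}) gives $B_2/\Delta\geq Q_n(z)$. For $d\leq n$ this follows from Lemma \ref{lem:Q}. For $d>n$ it follows from the claim and $a_d(rz)\geq a_n(rz)$. This proves the bound.

For sharpness, note that $Q_n$ is non-increasing and $L(1)\geq Q_n(1)$. So the minimum is reached at some $z$ with $\kappa=L(z)\geq Q_n(z)$. Take $D\equiv n$, $\ell\equiv1$ and $c=H(y(0))$. Then $A^*=\phi$ and $y(1)=0$.

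If $z<1$, define $p$ by $(1-p)(1-q^+z)^{n-1}=1-z$. The inequality $L(z)\geq Q_n(z)$ becomes $(1-p)a_n(rz)\leq a_n(z)$. It shows that $p>0$, so that $y(0)=z$, and that $H(0)\geq c$. Thus $\gamma=0$ and $\gamma=1$ are equilibria, with cost ratio $B(z)/(B(z)-a_n(z))=\kappa/(\kappa-1)$. If $z=1$, let $p\uparrow1$. Then $H$ is eventually non-increasing, $y(0)\to1$, and the ratio tends to $1/(1-a_n(1))=\kappa/(\kappa-1)$.
\end{proof}

\section{Price of anarchy}\label{sec:poa}

\subsection{Games with a unique equilibrium}

Lelarge and Bolot \cite{lmf} showed that free-riding makes the equilibrium inefficient when $q=0$. Near the epidemic threshold, this inefficiency is unbounded for every technology.

\begin{proposition}\label{prop:free}
For any fixed $0<q<q^+\leq 1$, there are games with Poisson degrees, identical losses and a unique equilibrium whose price of anarchy is arbitrarily large.
\end{proposition}
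\begin{proof}
Take mean degree $1/q^+$, $\ell\equiv1$ and $c=H(y(0))\leq y(0)$. Then $A(y)=1-e^{-y/r}$ and $B(y)=1-(1-p)e^{-y}$, and $y(0)\sim\sqrt{2p}$ as $p\to0$. For small $p$, the function $H$ is strictly increasing on $[0,y(0)]$. So the only equilibrium is $\gamma=0$, with cost $y(0)$. Using $A(y)\leq y/r$ and $B(y)\leq p+y$ in (\ref{eq:fp}) gives $y(\gamma)\leq p/(\gamma(1-1/r))$. At $\gamma=p^{1/4}$, the social cost $\gamma c+y(\gamma)$ is therefore $O(p^{3/4})$.
\end{proof}

\subsection{Games with a coordination problem}

\begin{theorem}\label{th:poa}
Suppose that there is a coordination problem, and that either losses are identical or $\gamma=0$ is an equilibrium. Then the price of anarchy is at most:
\begin{itemize}
\item[(i)] $2M(q,r)$, for every $r>1$;
\item[(ii)] $P(q,r)$, if $r\geq7$;
\item[(iii)] $P(0,r)$, if $r\geq5$ and degrees are mixed Poisson.
\end{itemize}
The constant in (ii) cannot be lowered when $1/q$ is an integer. The constant in (iii) cannot be lowered for any $q$.
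\end{theorem}

\begin{remark}
By (\ref{eq:asym}) and Proposition \ref{prop:ex}, part (i) is sharp up to a factor $2+o(1)$ as $r\downarrow1$, when $1/q$ is an integer. The weak protection example of \cite{lel} has Poisson degrees of mean $10$, with $q=0.1$, $q^+=0.5$ and $p=0.01$. It is a critical network with $r=5$. For identical losses and $c=\ell h(0)$, its price of anarchy lies between $\rho(y(0))$ and $P(0,5)$, and both round to $2.732$. So that example is essentially the worst one among mixed Poisson networks with the same technology.
\end{remark}

We need one more inequality. It is stronger when protected agents are far below the epidemic threshold.

\begin{lemma}\label{lem:tan}
Let $r\geq5$ and $0<y_0<y_2\leq1$, with $A_0\leq y_0$ and $y_2\leq B_2$. Put $\alpha=A_0y_2/(y_0B_2)\leq1$ and $\sigma=(1-q)^{1/q}-0.03$. Then
\[
\frac{H_2+A_0}{B_2}\geq\frac1{P(q,r)}+\sigma(1-\alpha).
\]
\end{lemma}
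\begin{proof}
Write $\eta=\eta_P$ and $P=P(q,r)$. Then $1/P=1-\phi(\eta)/\eta\leq(1-q)^{1/q}$, and $0.32\leq(1-q)^{1/q}\leq1/e$ because $q\leq1/5$. In the notation of (\ref{eq:tilde}), $\mu y_2=\alpha B_2$, and we must show that
\begin{equation}\label{eq:tan}
\Delta\leq\big(1-1/P-\sigma(1-\alpha)\big)B_2.
\end{equation}
Suppose first that $y_2\geq\eta$. Since $-\log(1-\phi(y_2))\geq y_2$, inequality (\ref{eq:jensen}) gives
\[
\Delta\leq\phi(y_2)-(1-\phi(y_2))(1-\mu)y_2\leq(1-1/P-\sigma)y_2+\sigma\alpha B_2.
\]
As $1/P+\sigma<1$ and $y_2\leq B_2$, this proves (\ref{eq:tan}).

Suppose now that $y_2<\eta$. Define $U$ and $V$ by $e^{-U}=1-\phi(\eta)$ and $e^{-V}=1-\phi(r\eta)=1-\eta$. From $\phi(ry)\geq1-e^{-5y}$ we get $\eta\geq0.99$ and $V\geq4.95$. Hence $\varepsilon:=Ve^{-V}/\eta\leq0.036$, where $\varepsilon=0$ if $V=\infty$. Let $\lambda$ and $s$ solve
\[
\lambda+s=1-1/P,\qquad\varepsilon\lambda+s=Ue^{-U}/\eta.
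\]
Since $U\geq\eta$ and $Ue^{-U}\leq1-e^{-U}$, the last right side lies between $(1-q)^{1/q}$ and $1-1/P$. Thus $0\leq\lambda\leq0.68/0.964<0.71$, and $s\geq\sigma>0$.

For $x>0$ consider
\[
F(x)=\lambda(1-e^{-Vx})+s\eta x-(1-e^{-Ux}).
\]
By the choice of $\lambda$ and $s$, we have $F(1)=F'(1)=0$. We claim that $F\geq0$. If $V=\infty$, this holds because $F$ is convex. Otherwise $F(0)=0$, so $F'$ also vanishes in $(0,1)$. Being a combination of three exponentials, $F'$ has at most two zeros counted with multiplicity, and it is positive at infinity. Its signs are therefore $+,-,+$, which proves the claim.

Taking $x=qk$, we obtain $a_k(\eta)\leq\lambda a_k(r\eta)+s\eta\,a_k'(0)$ for every integer $k\geq0$. Average this inequality over the degree distribution of $\tilde A$ thinned by $y_2/\eta$. With (\ref{eq:tilde}) and $A(ry_2)\leq B_2$, this gives
\[
\Delta\leq\tilde A(y_2)\leq\lambda\tilde A(ry_2)+s\,y_2\tilde A'(0)\leq(\lambda+s\alpha)B_2=\big(1-1/P-s(1-\alpha)\big)B_2.
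\]
Since $s\geq\sigma$, (\ref{eq:tan}) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:poa}]
\emph{Reduction.} Equilibrium costs increase with $y$. So it suffices to bound the cost of an equilibrium $\gamma_2$ for which there is an equilibrium $\gamma_1>\gamma_2$, with $\gamma_2=0$ unless losses are identical. In either case, every agent has $\ell\leq\Lambda:=c/H_2$, and the social cost at $\gamma_2$ is $B_2\E[\ell]$.

Consider any set of investors, of measure $\gamma_0$, and write its social cost as $S\,B_2\E[\ell]$. We need a lower bound on $S$. By continuity we may assume $\gamma_0<1$, so that $y_0=y(\gamma_0)>0$. If $H_0\geq H_2$, each agent pays at least $\ell(H_2+A_0)$. If $H_0<H_2$, we use that the losses of the investors total at most $\gamma_0\Lambda$. The social cost is then at least $B_0\E[\ell]+\gamma_0\Lambda(H_2-H_0)$. Since $\Lambda\geq\E[\ell]$,
\begin{equation}\label{eq:S}
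S\,B_2\geq\begin{cases}H_2+A_0&\text{if }H_0\geq H_2,\\ B_0+\gamma_0(H_2-H_0)&\text{if }H_0<H_2.\end{cases}
\end{equation}
In particular $S\geq1$ if $y_0\geq y_2$. So assume $y_0<y_2$ and set
\[
t=\frac{y_0}{y_2},\qquad\theta=\frac{H_2}{B_2},\qquad\alpha=\frac{A_0}{tB_2},\qquad\beta=\frac{B_0}{tB_2}.
\]
Concavity and (\ref{eq:feas}) give $1-\theta\leq\alpha\leq1\leq\beta$. Proposition \ref{prop:key}, applied with $\min(y_0,y_1)$ in place of $y_0$, gives
\begin{equation}\label{eq:M}
\theta+\alpha t\geq1/M(q,r).
\end{equation}

In case (ii), let $r_0=7$ and $P=P(q,r)$. In case (iii), let $r_0=5$ and $P=P(0,r)$. In both cases $1/P\leq1/e<3/8$, and Lemma \ref{lem:tan} gives
\begin{equation}\label{eq:P}
\theta+\alpha t\geq\frac1P+\frac{1-\alpha}{r_0-2}.
\end{equation}
For (iii) we have let $q\to0$ as in the proof of Theorem \ref{th:coord}, and used $1/e-0.03>1/3$. If $H_0\geq H_2$, then $S\geq\theta+\alpha t$ and all three bounds follow.

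From now on, assume $H_0<H_2$. By (\ref{eq:fp}), $\gamma_0\alpha+(1-\gamma_0)\beta=y_2/B_2\leq1$. Hence $\gamma_0\geq g:=(\beta-1)/(\beta-\alpha)$, and (\ref{eq:S}) gives
\begin{equation}\label{eq:Sg}
S\geq\beta t\qquad\text{and}\qquad S\geq t+g\theta.
\end{equation}

\emph{Proof of (i).} Let $b(x)=B(xy_2)/B_2$ on $[0,1]$, so that $b(0)\geq0$, $b(t)=\beta t$ and $b(1)=1$. By concavity and (\ref{eq:align}),
\[
B'(y_2)\leq\frac{B_2-B_1}{y_2-y_1}\leq\frac{A_2-A_1}{y_2-y_1}\leq\frac{A_2}{y_2},
\]
that is, $b'(1)\leq1-\theta$. Since $b'''\geq0$, the function $b$ lies above its quadratic Hermite interpolant at the nodes $0,1,1$. Thus
\[
\beta t\geq t(2-t)-b'(1)\,t(1-t)\geq t+\theta t(1-t).
\]
Together with $1-\alpha\leq\theta$, this gives $g\geq(1-t)/(2-t)\geq(1-t)/2$. Therefore
\begin{equation}\label{eq:half}
S\geq(\theta+t)/2,
\end{equation}
and (i) follows from (\ref{eq:M}).

\emph{Proof of (ii) and (iii).} Let $\theta_0=3/4$ in case (ii) and $\theta_0=3/5$ in case (iii). Since $B_0\geq A(r_0y_0)$ and $A$ is increasing and concave,
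\begin{equation}\label{eq:beta}
\beta t\geq(1-\theta)\min(1,r_0t).
\end{equation}
There are four cases. In the first three we show that $S\geq3/8$.

\emph{Case 1: $\theta\geq\theta_0$.} For (ii), use (\ref{eq:half}). For (iii), compare $b$ with $\hat b(x)=(1-e^{-1.6x})/(1-e^{-1.6})$, which satisfies $\hat b'(0)>2$ and $\hat b'(1)>2/5\geq b'(1)$. The ratio $b'/\hat b'$ is a positive mixture of exponentials, hence convex, and it is less than $1$ at $x=1$. So $b-\hat b$ is non-decreasing on an initial interval, possibly empty, and non-increasing afterwards. It is non-negative at both ends, so $b(t)\geq\hat b(t)\geq2t(1-t)$. Thus $\beta-1\geq1-2t$. If $t\geq3/8$, we conclude by (\ref{eq:Sg}). Otherwise
\[
g\theta\geq\frac{\theta(\beta-1)}{\beta-1+\theta}\geq\frac{0.6\,(1-2t)}{1.6-2t}\geq\frac38(1-2t),
\]
and again $S\geq3/8$.

\emph{Case 2: $\theta<\theta_0$ and $t>1/r_0$.} By (\ref{eq:Sg}) and (\ref{eq:beta}), $S\geq1-\theta$. This suffices if $\theta\leq5/8$. Otherwise we are in case (ii), and (\ref{eq:half}) gives $S\geq(5/8+1/7)/2>3/8$.

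\emph{Case 3: $1/2\leq\theta<\theta_0$ and $t\leq1/r_0$.} Here $\beta\geq r_0(1-\theta)\geq 1$ and $\alpha\geq1-\theta$, so
\[
S\geq g\theta\geq\theta-\frac{\theta^2}{(r_0-1)(1-\theta)}.
\]
The right side is concave in $\theta$. It is at least $3/8$ at $\theta=1/2$ and equals $3/8$ at $\theta=\theta_0$.

\emph{Case 4: $\theta<1/2$ and $t\leq1/r_0$.} Now $\beta-\alpha\geq r_0/2-1$. By (\ref{eq:Sg}) and (\ref{eq:P}),
\[
S\geq t+\theta-\frac{\theta(1-\alpha)}{\beta-\alpha}\geq\theta+\alpha t-\frac{1-\alpha}{r_0-2}\geq\frac1P.
\]

\emph{Sharpness.} Take the critical network of Section \ref{sec:crit}, regular for (ii) and Poisson for (iii), with $\ell\equiv1$ and small $p$. Let $c=H(y(0))=y(0)-\phi(y(0))\leq1/e$, so that $\gamma=0$ is an equilibrium. As $p\downarrow0$, the value $y(0)$ decreases to $\eta_P\geq0.99$. We have $H(0)=p<c$ and $H(1/3)\geq1-e^{-5/3}-1/3>1/e$. Hence $H=c$ at some point of $(0,1/3)$, which gives a second equilibrium. Full adoption costs $c$, so the price of anarchy is at least $y(0)/c=\rho(y(0))$. This tends to $\rho(\eta_P)$.
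\end{proof}

\section{The number of equilibria}\label{sec:many}

For identical losses, Hypothesis 2 of \cite{lel} asks that $h$ be single-peaked. This holds for Poisson degrees, where $H$ is a difference of two exponentials. We now determine when it holds for all degree distributions.

\begin{theorem}\label{th:many}
If $q\geq(1-p)q^+$, then $h$ is non-decreasing for every degree distribution. If $q<(1-p)q^+$, then for every $N$ there is a degree distribution with finite support for which $h-p$ changes sign at least $N$ times in $(0,1)$. The game with $\ell\equiv1$ and $c=p$ then has at least $N$ equilibria.
\end{theorem}
\begin{proof}
If $(1-p)r\leq1$, then $H'(y)=(1-p)rA'(ry)-A'(y)\leq0$, which gives the first claim.

Otherwise, let $\nu\in(0,1)$ solve $(1-p)r^\nu=1$. We start from $\Psi_*(x)=1-\frac12(1-x)^\nu$, a Sibuya law \cite{sib} with an added atom at $0$. All its coefficients are positive. For this law $A_*(y)=\frac12(qy)^\nu$ and $B_*=p+A_*$, so the incentive to invest is constant.

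The function $y-A_*(y)$ is negative near $0$ and exceeds $1/2$ at $y=1$. So we can choose $x_0<\dots<x_N$ in $(0,1)$ with $A_*(x_i)<x_i<B_*(x_i)$. Take a polynomial $\pi(y)=\sum_{j\geq1}\pi_jy^j$ with $\pi(x_i)=(-1)^i$, and set
\[
R(y)=\sum_{j\geq1}\frac{\pi_j\,y^j}{(1-p)r^j-1},\qquad\Psi(x)=\Psi_*(x)-\delta R\Big(\frac{1-x}{q}\Big).
\]
Only finitely many coefficients change, and $\Psi(1)=1$. So $\Psi$ is a probability generating function for small $\delta>0$. It has $A=A_*+\delta R$ and $H=p+\delta\pi$. For small $\delta$ we therefore have
\[
A(x_i)<x_i<B(x_i),\qquad(-1)^i\big(H(x_i)-p\big)>0\qquad(0\leq i\leq N).
\]
These strict inequalities persist when $D$ is replaced by $\min(D,k)$ with $k$ large. By (\ref{eq:fp}), each $x_i$ then equals $y(\gamma)$ for some $\gamma\in(0,1)$. Hence $h-p$ changes sign at least $N$ times, and each of its zeros is an equilibrium.
\end{proof}

\section{Conclusion}

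In the mean field model with weak protection, the degree distribution can create arbitrarily many equilibria. Yet the factor that an unprotected agent can gain by moving between them is bounded by a constant of the technology. When $1/q$ is an integer, or among mixed Poisson degrees, the worst case is a network that full adoption brings exactly to the epidemic threshold. With identical losses or a no-investment trap, a coordination problem also bounds the price of anarchy, whereas free-riding alone can make it arbitrarily large.

Some questions remain open. We have not found the exact constants for general degrees when $1/q$ is not an integer, nor the exact price of anarchy for small $r$. Theorem \ref{th:poa} is proved only for the recursion (\ref{eq:fp}), and we do not know its analogue for size-biased degrees. Finally, our agents and our planner do not observe degrees. It would be interesting to know whether a uniform bound survives when they do, as in \cite{lm,la}.

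\begin{thebibliography}{11}
\bibitem{kh} H. Kunreuther and G. Heal, ``Interdependent security,'' \emph{Journal of Risk and Uncertainty}, vol. 26, pp. 231--249, 2003.
\bibitem{hk} G. Heal and H. Kunreuther, ``The vaccination game,'' working paper, 2005.
\bibitem{lm} M. V. Leduc and R. Momot, ``Strategic investment in protection in networked systems,'' \emph{Network Science}, vol. 5, no. 1, pp. 108--139, 2017.
\bibitem{lel} M. Lelarge, ``Coordination in network security games: a monotone comparative statics approach,'' arXiv:1208.3994, 2012.
\bibitem{sig} M. Lelarge and J. Bolot, ``Network externalities and the deployment of security features and protocols in the Internet,'' in \emph{Proc. ACM SIGMETRICS}, 2008, pp. 37--48.
\bibitem{lmf} M. Lelarge and J. Bolot, ``A local mean field analysis of security investments in networks,'' in \emph{Proc. NetEcon}, 2008, arXiv:0803.3455.
\bibitem{acy} J. Aspnes, K. Chang, and A. Yampolskiy, ``Inoculation strategies for victims of viruses and the sum-of-squares partition problem,'' \emph{Journal of Computer and System Sciences}, vol. 72, no. 6, 2006.
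\bibitem{la} R. J. La, ``Interdependent security with strategic agents and cascades of infection,'' arXiv:1502.07414, 2015.
\bibitem{gl} L. A. Gordon and M. P. Loeb, ``The economics of information security investment,'' \emph{ACM Transactions on Information and System Security}, vol. 5, no. 4, pp. 438--457, 2002.
\bibitem{ks} S. Karlin and W. J. Studden, \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, 1966.
\bibitem{sib} M. Sibuya, ``Generalized hypergeometric, digamma and trigamma distributions,'' \emph{Annals of the Institute of Statistical Mathematics}, vol. 31, pp. 373--390, 1979.
\end{thebibliography}

\end{document}
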